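\documentclass[10pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\YE}{Y_{SN1}}
\newcommand{\mult}{\mathsf{M}}

\begin{document}

\title{Bounds on the Number of Extreme Supported Points of the Cable-Trench Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cable-trench problem asks for a spanning tree that minimizes a weighted sum of its length and the lengths of its root paths. L\"ohken and Stiglmayr showed that the bi-objective version can have exponentially many non-dominated points. Only two points of their example are extreme, so two trees solve it for all weights.

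We bound the number of trees that may be needed in the worst case, that is, the number of extreme supported non-dominated points. On graphs with $n$ vertices and treewidth at most $w$, where $2\le w\le n^{1-\epsilon}$ for a fixed $\epsilon>0$, this number is $n^{\Theta(w\log n)}$. In particular, it is superpolynomial on series-parallel graphs. It lies between $2^{\Omega(\sqrt n)}$ and $2^{O(\sqrt n\log n)}$ on planar graphs, and between $2^{\Omega(n/\log n)}$ and $8^{n+o(n)}$ on arbitrary graphs. The lower bounds use one cost per edge, and all costs are almost equal. The upper bounds also hold for independent cable and trench costs.

\bigskip
\emph{Keywords: multi-objective optimization, parametric optimization, cable-trench problem, supported solutions, intractability, treewidth}
\end{abstract}

\section{Problem Formulation}
\subsection{Cable-Trench Problem with a Varying Weight Ratio}

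A minimum spanning tree is cheap to build, and a shortest path tree keeps every vertex close to the root. \citet{Vasko} combined the two goals in one objective. In their model, every building of a campus needs its own cable to a server, and any number of cables may share a trench.

\begin{definition}[CTP, cf.~\citealt{Vasko}]
Let $G=(V,E)$ be a connected simple graph with $n$ vertices, a root $v_0$ and costs $c_e\ge0$. For an edge $e$ of a spanning tree $T$, let $k(e)$ be the number of vertices whose path to $v_0$ in $T$ uses $e$. The cable cost and the trench cost of $T$ are
\[
c_\gamma(T)=\sum_{e\in T}k(e)\,c_e,\qquad c_\tau(T)=\sum_{e\in T}c_e .
\]
For a weight ratio $R>0$, the \emph{cable-trench problem} (CTP) is to minimize $c_\gamma(T)+R\,c_\tau(T)$. In the \emph{generalized} problem (GCTP), $c_e$ is replaced by $s_e\ge0$ in the first sum and by $t_e\ge0$ in the second.
\end{definition}

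\citet{Vasko} describe the solutions for all ratios by a sequence of trees that leads from a shortest path tree to a minimum spanning tree, and they give a heuristic for finding this sequence. \citet{Davis} identify tractable cases for a fixed ratio, among them graphs whose cycles are edge-disjoint. \citet{LS} treat the two costs as separate objectives. They show that some efficient trees are optimal for no ratio, and that there can be $2^{(n-1)/2}$ non-dominated points. Their construction does not make the sequence of \citeauthor{Vasko} long, see Example~\ref{ex:windmill}. We know of no earlier superpolynomial lower bound on the length of this sequence, for either the CTP or the GCTP.

The same question has been studied for the two underlying problems when edge costs are affine in a parameter; see \citet{Nemesch} for a survey. For minimum spanning trees, the optimal value has polynomially many linear pieces \citep{Dey}. For shortest paths, \citet{Gusfield} proved the upper bound $n^{O(\log n)}$ and \citet{Carstensen} a matching lower bound. Her construction was simplified by \citet{MS} and made planar by \citet{GR}. On series-parallel graphs, however, shortest paths give only linearly many pieces \citep{Correa}. More generally, \citet{FBS} obtain polynomial bounds for a large class of problems on graphs of bounded treewidth.

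In this article we show that the CTP behaves differently, although each edge has a single cost and the ratio affects neither the shortest paths nor the minimum spanning trees. Section~\ref{sec:results} states the results and proves the upper bounds. In Section~\ref{sec:IP} we show that the CTP can simulate parametric integer quadratic programs, with cable counts as variables and at almost no cost in treewidth. Section~\ref{sec:lower} contains the lower bounds.

\subsection{Extreme Supported Points}

Let $Y$ be the set of all pairs $(c_\gamma(T),c_\tau(T))$ and $Y_N$ the set of its non-dominated points. As in \citet{LS}, $\YE\subseteq Y_N$ denotes the set of \emph{extreme supported} points, the vertices of $\operatorname{conv}Y+\mathbb{R}^2_{\geqq}$. They correspond one-to-one to the linear pieces of the concave \emph{value function}
\[
\varphi(R)=\min_T\ \bigl(c_\gamma(T)+R\,c_\tau(T)\bigr),\qquad R>0 .
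\]
Thus $|\YE|$ is the size of a smallest family of trees that contains an optimal solution for every ratio. We use the same notation for the GCTP.

\begin{definition}
Let $N(n)$ be the maximum of $|\YE|$ over all CTP instances with at most $n$ vertices. Let $N_{\mathrm{pl}}(n)$ and $N_w(n)$ be the corresponding maxima over planar graphs and over graphs of treewidth at most $w$. An instance is \emph{nearly uniform} if its graph is bipartite and its costs are positive integers that differ by a factor of at most $1+|V|^{-2}$.
\end{definition}

We call graphs of treewidth at most two \emph{series-parallel}. Logarithms are binary.

\section{Theoretical Results}\label{sec:results}
\subsection{Differences Between Non-Dominated and Extreme Supported Points}

A large non-dominated set may have very few extreme points.

\begin{example}\label{ex:windmill}
The instance of \citet[Theorem~2.7]{LS} consists of triangles that share the root. In an efficient tree, the $i$-th triangle contributes either $10^{i-1}(7,7)$ or $10^{i-1}(8,5)$ to the outcome vector. Both choices give the same value of $2c_\gamma+c_\tau$. Hence all non-dominated points lie on one line and $|\YE|=2$.

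Other costs would not change much. If the cycles of $G$ are edge-disjoint, then the numbers $k(e)$ on a cycle $C$ depend only on the edge deleted from $C$. Each cycle therefore contributes at most $|C|-1$ breakpoints to $\varphi$, and $|\YE|\le n$.
\end{example}

Our main result shows that this changes already on series-parallel graphs.

\begin{theorem}\label{thm:main}
The following bounds hold as $n\to\infty$.
\begin{enumerate}
\item[(a)] For every fixed $\epsilon>0$, we have $N_w(n)=n^{\Theta(w\log n)}$ uniformly for $2\le w\le n^{1-\epsilon}$.
\item[(b)] $2^{\Omega(\sqrt n)}\le N_{\mathrm{pl}}(n)\le 2^{O(\sqrt n\log n)}$.
\item[(c)] $2^{\Omega(n/\log n)}\le N(n)\le 8^{n+o(n)}$.
\end{enumerate}
The upper bounds also hold for the GCTP. The lower bounds hold for nearly uniform instances of polynomial encoding length, even if only ratios $R\in[1,2]$ are considered.
\end{theorem}

\begin{corollary}
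Solving the CTP for all weight ratios is intractable, even on nearly uniform series-parallel instances: the number of trees required is not polynomially bounded in the input length.
\end{corollary}

In particular, the first phase of a two-phase method may need superpolynomially many weighted sum problems, however quickly each of them is solved.

\subsection{Upper Bounds}

We apply the divide-and-conquer argument of \citet{Gusfield} to flow formulations of the problem. The sum and the minimum of concave piecewise linear functions have at most as many pieces as these functions have together. The constant $+\infty$ is counted as having no pieces. Let $b^0\in\Z^V$ have the entry $1-n$ at the root and $1$ elsewhere.

\begin{theorem}\label{thm:uppertw}
A GCTP instance of treewidth at most $w$, $w\ge1$, satisfies $|\YE|\le n^{O(w\log n)}$. A planar instance satisfies $|\YE|\le2^{O(\sqrt n\log n)}$.
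\end{theorem}

\begin{proof}
Orient the edges arbitrarily. For $F\subseteq E$ and $b\in\Z^V$, let
\[
\psi_{F,b}(R)=\min_x\sum_{e\in F:\ x_e\ne0}\bigl(s_e|x_e|+R\,t_e\bigr),
\]
where $x$ ranges over the flows in $\{-n,\dots,n\}^F$ with net inflow $b_v$ at every vertex $v$.

We claim that $\varphi=\psi_{E,b^0}$. Every spanning tree gives a flow of equal cost with $|x_e|=k(e)$. Conversely, the support of a feasible flow connects all vertices, because $b^0$ must sum to zero on each component. Let $T$ be a shortest path tree of the support with respect to $s$, with root distances $\pi$. Its trench cost is at most that of the support, and its cable cost is
\[
\sum_v b^0_v\,\pi(v)=\sum_{e=(u,v)}x_e\bigl(\pi(v)-\pi(u)\bigr)\le\sum_e s_e|x_e| .
\]
This proves the claim.

If $|F|\le1$, then $\psi_{F,b}$ has at most one piece. Let $|F|\ge2$, and let $(V,F)$ have treewidth at most $w$. Its branchwidth is at most $w+1$ \citep{RS}. Every cubic tree has an edge with at most two thirds of the leaves on either side. Hence $F$ has a partition $F_1,F_2$ with $|F_i|\le\frac23|F|$ such that at most $w+1$ vertices meet both parts. We have
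\[
\psi_{F,b}=\min_{b'}\ \bigl(\psi_{F_1,b'}+\psi_{F_2,b-b'}\bigr).
\]
In a finite term, $b'_v=0$ if $v$ does not meet $F_1$, $b'_v=b_v$ if $v$ does not meet $F_2$, and $|b'_v|\le n^2$ otherwise. One level of the recursion thus multiplies the bound on the number of pieces by at most $2(2n^2+1)^{w+1}$. There are $O(\log n)$ levels, which gives the first statement.

In a planar graph, $|E|\le3n$, and $(V,F)$ has treewidth $O(\sqrt{|F|})$ by the separator theorem of \citet{LT}. The logarithms of the factors then sum to $O(\sqrt n\log n)$.
\end{proof}

For arbitrary graphs it is better to split the tree than the graph.

\begin{theorem}\label{thm:upper}
Every GCTP instance satisfies $|\YE|\le2^{3n+O(\log^2n)}$.
\end{theorem}

\begin{proof}
Let $U\subseteq V$, and let $b\in\Z^U$ have sum zero. Each spanning tree $T$ of $G[U]$ carries a unique flow $x$ with net inflow $b$. Let $\chi_{U,b}(R)$ be the minimum of $\sum_{e\in T}(s_e|x_e|+Rt_e)$ over these trees. Then $\varphi=\chi_{V,b^0}$, and $\chi_{U,b}$ has at most one piece if $|U|\le2$.

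A tree with $j\ge2$ edges is the union of two subtrees that share one vertex and have at most $2j/3$ edges each. Indeed, every branch at a centroid has at most $\lfloor(j+1)/2\rfloor\le2j/3$ edges, and we may collect branches in order of decreasing size until they have at least $j/3$ edges. For $|U|=j+1$ it follows that
\[
\chi_{U,b}=\min_{U_1,U_2}\ \bigl(\chi_{U_1,b_1}+\chi_{U_2,b_2}\bigr),
\]
where $U_1\cup U_2=U$, $|U_1\cap U_2|=1$ and $|U_i|-1\le2j/3$. Here $b_i$ agrees with $b$ outside the common vertex and has sum zero. There are at most $(j+1)2^j$ terms. Over the $O(\log n)$ levels, the logarithm of the number of pieces is at most $\sum_{i\ge0}(2/3)^in+O(\log^2n)$.
\end{proof}

\section{Integer Quadratic Programs as Cable-Trench Instances}\label{sec:IP}

Below, each constant described as sufficiently large can be chosen as the largest preceding coefficient times a polynomial in the number of vertices. All encoding lengths are therefore polynomial.

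\subsection{Layered Networks}

We first show that almost equal edge costs can imitate independent cable and trench costs of either sign.

\begin{definition}
A \emph{layered network} $D$ is a directed multigraph with a root $v_0$, integer levels $h(v)$ and arbitrary integers $s_a,t_a$ on the arcs. We require that $h(v_0)=0$, that levels strictly increase along arcs, and that every node other than $v_0$ has an incoming arc. The undirected graph $G(D)$ arises by replacing each arc $(u,v)$ by a path with $2(h(v)-h(u))$ edges.

A \emph{selection} $A$ consists of one incoming arc for every node other than $v_0$. Deleting the last edge of the path of every unselected arc gives a spanning tree $T_A$ of $G(D)$. The cost of $A$ is
\[
\sum_{a\in A}\bigl(s_a\,k(a)+R\,t_a\bigr),
\]
where $k(a)$ is the number of vertices in the subtree of $T_A$ rooted at the head of $a$. The minimum cost of a selection is denoted by $\varphi_D(R)$.
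\end{definition}

\begin{lemma}\label{lem:layer}
There is a nearly uniform CTP instance on $G(D)$ such that $\varphi-\varphi_D$ is affine on $[1,2]$.
\end{lemma}

\begin{proof}
On the path of an arc $a$, put $\xi_e=s_a-t_a$ on the first edge, $\xi_e=t_a$ on the last edge and $\xi_e=0$ elsewhere. Let $n$ be the number of vertices of $G(D)$, let $\bar\xi=\max\{1,\max_e|\xi_e|\}$, and set $c_e=L+\xi_e$ with $L=4n^2\bar\xi$. The graph is simple and bipartite, and the instance is nearly uniform. A spanning tree $T$ has the objective value
\[
L(n-1)R+L\sum_{e\in T}k(e)+\sum_{e\in T}\xi_e\bigl(k(e)+R\bigr).
\]
For $R\in[1,2]$, the last sum has absolute value less than $n^2\bar\xi$. An optimal tree therefore minimizes the integer $\sum_{e\in T} k(e)$, so it is a shortest path tree for unit lengths.

Every node $v$ of $D$ has unit distance $2h(v)$ from the root, and distances increase along the path of each arc. Hence the shortest path trees are exactly the trees $T_A$. Suppose that the path of $a$ has $j$ inner vertices. If $a\notin A$, it contributes $(s_a-t_a)(j+R)$ to the last sum. If $a\in A$, it contributes in addition
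\[
(s_a-t_a)\,k(a)+t_a\bigl(k(a)+R\bigr)=s_a\,k(a)+R\,t_a.\qedhere
\]
\end{proof}

\subsection{Simulation of Quadratic Programs}

\begin{definition}
A \emph{program} $\Pi$ with range $K\ge2$ is a parametric problem
\[
\varphi_\Pi(\theta)=\min\bigl\{Q(x)+\theta\,\ell(x):x\in\{0,\dots,K-1\}^U\bigr\},\qquad\theta\in[0,1],
\]
where $Q$ is a polynomial of degree at most two and $\ell$ is a linear form, both with integer coefficients. An \emph{interaction graph} of $\Pi$ is a simple graph on $U$ without isolated vertices that contains the edge $uv$ whenever $u\neq v$ and $x_ux_v$ occurs in $Q$.
\end{definition}

\begin{theorem}\label{thm:sim}
Let $\Pi$ be a program with range $K$ and interaction graph $H$. There is a nearly uniform CTP instance with $O(K\,|E(H)|)$ vertices and treewidth at most $\operatorname{tw}(H)+1$ whose value function has at least as many pieces on $[1,2]$ as $\varphi_\Pi$ has on $[0,1]$.
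\end{theorem}

As is familiar from buy-at-bulk network design, a choice among parallel trenches gives a concave cost in the number of cables. We combine this with groups of clients that choose between two hubs, which give a convex cost in the size of either share. These two kinds of terms suffice to copy integers and to multiply them.

\begin{proof}
\emph{Step 1: Rewriting the program.}
Let $q_{uv}$ be the coefficient of $x_ux_v$ in $Q$. We form a graph $J$ from $H$ by replacing each edge $uv$ by a path
\[
u,\ z_{uv},\ v\quad\text{if }q_{uv}\le0,\qquad\qquad u,\ z'_{uv},\ z_{uv},\ v\quad\text{if }q_{uv}>0 .
\]
The vertices of $J$ are called \emph{hubs}. The hubs in $U$ and the hubs $z'_{uv}$ are called \emph{copy hubs}. Every edge of $J$ meets a copy hub.

A \emph{split} $r$ assigns to each edge $e=ff'$ of $J$ two integers $r_{e,f},r_{e,f'}\ge0$ with sum $K-1$. The \emph{load} of a hub is $\lambda_f=\sum_{e\ni f}r_{e,f}$. For a copy hub $f$, put
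\[
P_f(r)=\deg(f)\sum_{e\ni f}r_{e,f}^2-\lambda_f^2=\sum_{\{e,e'\}:\ e,e'\ni f}(r_{e,f}-r_{e',f})^2 .
\]
Call $r$ \emph{consistent} if all these non-negative integers vanish. Consistent splits correspond bijectively to the vectors $x\in\{0,\dots,K-1\}^U$, where $x_u$ is the common value of the $r_{e,u}$. In a consistent split,
\[
\lambda_{z_{uv}}=\begin{cases}2(K-1)-x_u-x_v&\text{if }q_{uv}\le0,\\ K-1+x_u-x_v&\text{if }q_{uv}>0.\end{cases}
\]
In both cases the mixed term of $-|q_{uv}|\lambda_{z_{uv}}^2$ is $2q_{uv}x_ux_v$. Hence there are integer polynomials $p_u$ of degree at most two with
\[
2Q(x)=\sum_up_u(x_u)-\sum_{uv}|q_{uv}|\,\lambda_{z_{uv}}^2 .
\]
For an arbitrary split, let $x_u$ stand for $r_{e,u}$ on one fixed edge $e$ at $u$, and define
\[
\Psi_\theta(r)=M\sum_{f\text{ copy hub}}P_f(r)+\sum_up_u(x_u)-\sum_{uv}|q_{uv}|\,\lambda_{z_{uv}}^2+2\theta\,\ell(x).
\]
For a sufficiently large integer $M$, all minimizers are consistent. Thus $\min_r\Psi_\theta(r)=2\varphi_\Pi(\theta)$ on $[0,1]$.

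Fix an end $f(e)$ of every edge $e$ of $J$, choosing the end in $U$ if there is one, and write $r_e=r_{e,f(e)}$. Put $\mu_f=1+(K-1)\deg(f)$. Since $(\mu_f+\lambda_f)^2-\lambda_f^2$ is affine in $r$, collecting terms gives
\begin{equation}\label{eq:psi}
\Psi_\theta(r)=\sum_{e}\bigl(g_e(r_e)+\theta\,\ell_er_e\bigr)-\sum_f\omega_f\,(\mu_f+\lambda_f)^2
\end{equation}
with integers $\omega_f\ge0$, integers $\ell_e$ and integer quadratic polynomials $g_e$. A copy hub at $e$ contributes at least $M$ to the leading coefficient of $g_e$. So every $g_e$ is convex if $M$ is sufficiently large.

\emph{Step 2: The network.}
The layered network $D$ has the root on level~0 and the hubs on level~1. On level~2 it has \emph{clients} $(e,1),\dots,(e,K-1)$ for every edge $e$ of $J$. Its arcs are listed in Table~\ref{tab:arcs}, where $\Lambda=4\max_f\mu_f$ and $\Delta_{e,j}=g_e(j)-g_e(j-1)$.

\begin{table}[ht]
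\centering\small
\begin{tabular}{lcc}
\toprule
Arc & $s_a$ & $t_a$\\
\midrule
from $v_0$ to $f$, one for each $y\in\{\mu_f,\dots,2\mu_f-1\}$ & $-2\omega_fy$ & $\omega_fy^2$\\
from $f(e)$ to $(e,j)$ & $2\Delta_{e,j}-\Lambda\ell_e$ & $\Lambda\ell_e-\Delta_{e,j}$\\
from the other end of $e$ to $(e,j)$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\caption{Arcs of the layered network in the proof of Theorem~\ref{thm:sim}}
\label{tab:arcs}
\end{table}

Let $I=[1,1+\frac1{\Lambda+1}]$. The substitution $\theta=\theta(R)=\Lambda(R-1)/(2-R)$ is an increasing bijection from $I$ to $[0,1]$. A selection determines a split, in which $r_{e,f}$ counts the clients of $e$ that are attached to $f$. Every split arises in this way. We fix $R\in I$ and a split $r$, and determine the cheapest selection that induces $r$.

The subtree of a client is a single vertex. The arc from $f(e)$ to $(e,j)$ thus costs
\[
s_a+Rt_a=(2-R)\bigl(\Delta_{e,j}+\theta\ell_e\bigr).
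\]
By convexity, this is non-decreasing in $j$. It is therefore best to attach the first $r_e$ clients to $f(e)$, at total cost $(2-R)\bigl(g_e(r_e)-g_e(0)+\theta\ell_er_e\bigr)$.

The subtree of a hub $f$ consists of $f$, the $(K-1)\deg(f)$ inner vertices of its outgoing arcs and $\lambda_f$ clients. Its size is $\kappa=\mu_f+\lambda_f\le2\mu_f-1$. The root arc with index $y$ costs $\omega_f(Ry^2-2\kappa y)$, which is minimized by an integer nearest to $\kappa/R$. Since $0\le\kappa-\kappa/R\le\kappa(R-1)<\frac12$, the choice $y=\kappa$ is optimal. It costs $-(2-R)\,\omega_f\kappa^2$.

Summing these costs, using \eqref{eq:psi} and minimizing over $r$, we obtain
\[
\varphi_D(R)=(2-R)\Bigl(2\varphi_\Pi(\theta(R))-\sum_eg_e(0)\Bigr)\qquad\text{for }R\in I .
\]
As $(2-R)(\alpha+\beta\theta(R))=\alpha(2-R)+\beta\Lambda(R-1)$, distinct linear pieces of $\varphi_\Pi$ give distinct linear pieces of $\varphi_D$. Lemma~\ref{lem:layer} transfers them to a CTP instance on $G(D)$.

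\emph{Step 3: Size and treewidth.}
The network has $O(K|E(H)|)$ arcs, each of which is subdivided once. The subdivision $J$ has the same treewidth as $H$. Joining the root to all hubs gives treewidth at most $\operatorname{tw}(H)+1$, and this bound is at least two. Finally, $G(D)$ arises by replacing edges by internally disjoint paths, which requires only additional bags of size three.
\end{proof}

\section{Intractability}\label{sec:lower}
\subsection{Series-Parallel Graphs}

The following program reads off the digits of the parameter. Its principle comes from the shortest path constructions of \citet{Carstensen} and \citet{MS}: a constant number of copies of the previous stage is used to extract one more digit. We arrange the copies along a binomial tree and allow each digit to occupy several variables.

\begin{lemma}\label{lem:digits}
Let $K\ge2$ and $d,m\ge1$. There are a rooted tree with $2^{m-1}$ nodes and a program $\Pi$ with range $K$ and variables $x_{p,0},\dots,x_{p,d-1}$ for each node $p$ such that the following holds, where $X_p=\sum_jK^jx_{p,j}$.
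\begin{enumerate}
\item[(i)] $Q$ is an integer combination of the squares $X_p^2$ and the products $X_pX_{p'}$, where $p'$ is the parent of $p$.
\item[(ii)] $\varphi_\Pi$ has at least $K^{dm}$ pieces.
\end{enumerate}
All coefficients have $O(m^2d\log K)$ bits.
\end{lemma}

\begin{proof}
The root of the tree has rank $m$. A node $p$ of rank $i$ has children $p_1,\dots,p_{i-1}$ of ranks $1,\dots,i-1$. This gives $2^{m-1}$ nodes. Put $B=4K^d$ and $C=B^{m+1}$. For a node $p$ of rank $i$, define
\[
\rho_p=B^i\theta-\sum_{j<i}B^{i-j}X_{p_j},\qquad E_p=X_p^2-2X_p\rho_p=(X_p-\rho_p)^2-\rho_p^2 .
\]
The objective of $\Pi$ is $\sum_pC^{\,m-\operatorname{rank}(p)}E_p$. It satisfies (i) and the bound on the coefficients.

For $z\in\{0,\dots,K^d-1\}^m$, let $\theta_z=\sum_{i=1}^mz_iB^{-i}\in[0,1]$. We claim that the only minimizer at $\theta_z$ is given by $X_p=z_{\operatorname{rank}(p)}$ for all $p$. Consider any other solution, and let $p$ be a node of smallest rank $i$ with $X_p\ne z_i$. Its children have the claimed values, so
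\[
\rho_p=z_i+\sum_{j>i}z_jB^{i-j}\in\bigl[z_i,\ z_i+\tfrac14\bigr).
\]
Changing $X_p$ to $z_i$ decreases $E_p$ by at least $(\frac34)^2-(\frac14)^2=\frac12$, and $E_p$ has weight $C^{m-i}$. The only other term affected is that of the parent, if there is one. It changes by at most $2(B/4)^2B^{m-1}=C/8$ and has weight at most $C^{m-i-1}$. So the objective strictly decreases, which proves the claim.

The $K^{dm}$ parameters $\theta_z$ have pairwise different unique minimizers. They therefore lie in different pieces.
\end{proof}

\begin{theorem}\label{thm:small}
For all $d\ge1$ and $m\ge2$ there is a nearly uniform CTP instance with $O(d^24^m)$ vertices, treewidth at most $2d$ and $|\YE|\ge2^{dm^2}$. In particular, $N_2(n)\ge n^{(1/4-o(1))\log n}$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:digits} with $K=2^m$. Let the bag of a node consist of its own variables and those of its parent. Making every bag a clique gives an interaction graph of treewidth at most $2d-1$ with at most $d^22^m$ edges. Now apply Theorem~\ref{thm:sim}. The last statement is the case $d=1$.
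\end{proof}

\subsection{Graphs of Large Treewidth}

The factor $d^2$ in Theorem~\ref{thm:small} comes from multiplying long numbers digit by digit. We reduce it by using multiplication circuits. Let $\mult(\nu)$ be the least number of inputs and two-input NAND gates in a circuit that multiplies two $\nu$-bit integers. The bound of \citet{HvdH}, which holds for Boolean circuits as well as for Turing machines, gives $\mult(\nu)=O(\nu\log\nu)$. We encode circuits by quadratic penalties in the standard way, see, e.g., \citet{BH}.

\begin{lemma}\label{lem:circuit}
Consider a program with range $K=2^j$. Let $X$ and $X'$ be numbers whose $d'$ base-$K$ digits are variables of the program; $X=X'$ is allowed. A term $qXX'$ of $Q$ can be replaced, without changing $\varphi_\Pi$, by a quadratic polynomial in these digits and $\mult(d'j)$ new variables that has $O(\mult(d'j)+d'j^2)$ monomials.
\end{lemma}

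\begin{proof}
Introduce a variable for every input and gate of a multiplication circuit. Let $P$ be the sum of the following terms:
\begin{itemize}
\item $y(y-1)$ for every new variable $y$;
\item $\bigl(x-\sum_{i<j}2^iy_i\bigr)^2$ for every digit $x$ of either factor and its input variables $y_0,\dots,y_{j-1}$;
\item $\sigma(\sigma-1)$ with $\sigma=y'+y''+2y-2$ for every gate $y$ with inputs $y',y''$.
\end{itemize}
All terms are non-negative integers. For binary values, $\sigma\in\{0,1\}$ holds exactly if $y=1-y'y''$. Thus $P=0$ if and only if the new variables describe the computation of $XX'$. Replace $qXX'$ by $q\sum_i2^io_i+MP$, where the $o_i$ are the output variables and $M$ is sufficiently large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The upper bound is Theorem~\ref{thm:uppertw}. If $w\le n^{1/3}$, apply Theorem~\ref{thm:small} with $d=\lfloor w/2\rfloor$ and $m=\lfloor\frac18\log n\rfloor$. The instance has $O(n^{11/12})$ vertices and $2^{\Omega(w\log^2n)}$ extreme supported points.

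Now let $n^{1/3}<w\le n^{1-\epsilon}$. Put $m=\lfloor\frac\epsilon3\log n\rfloor$, $K=2^m$ and $g=\lceil\log^2n\rceil$. Apply Lemma~\ref{lem:digits} with $d=gd'$, where $d'\le n$ is chosen below. Cut each $X_p$ into $g$ blocks of $d'$ consecutive base-$K$ digits. Then $Q$ is an integer combination of at most $g^22^m$ products of two blocks. We apply Lemma~\ref{lem:circuit} to each of these products separately. Each application uses $O(d'\log^2n)=O(d)$ variables and monomials.

Take the bags from the proof of Theorem~\ref{thm:small}. For each circuit, choose a bag that contains both of its factors, and attach to it a new bag consisting of its variables and those of the circuit. This shows that the new program has an interaction graph with $O(dg^22^m)$ edges and treewidth at most $c_0d-1$, for an absolute constant $c_0\ge1$.

Choose $d'=\lfloor w/(c_0g)\rfloor$, so that $d=\Theta(w)$. Theorem~\ref{thm:sim} gives an instance of treewidth at most $w$ with
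\[
O(4^mg^2w)=O(n^{1-\epsilon/3}\log^4n)
\]
vertices, which is at most $n$ for large $n$. It has at least $2^{dm^2}=2^{\Omega(\epsilon^2w\log^2n)}$ extreme supported points.
\end{proof}

Without a bound on the treewidth, a single circuit suffices. The idea of placing binary encodings of the pairs $(X,X^2)$ on a parabola was used by \citet{KRSZ} to construct $0/1$-polytopes with large planar projections.

\begin{theorem}\label{thm:general}
For every $\nu\ge1$ there is a nearly uniform CTP instance with $O(\mult(\nu))$ vertices and $|\YE|\ge2^\nu$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:digits} with $K=2$, $d=\nu$ and $m=1$, so that $Q$ is a single square. By Lemma~\ref{lem:circuit}, a program with the same value function has an interaction graph with $O(\mult(\nu))$ edges. Theorem~\ref{thm:sim} completes the proof.
\end{proof}

Together with $\mult(\nu)=O(\nu\log\nu)$ and Theorem~\ref{thm:upper}, this proves Theorem~\ref{thm:main}(c).

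In the experiments of \citet{LS}, dense CTP instances tend to have few non-dominated points. Density gives no such protection in the worst case.

\begin{corollary}
There are CTP instances on complete graphs with at most $n$ vertices and metric costs such that $|\YE|\ge2^{\Omega(n/\log n)}$.
\end{corollary}

\begin{proof}
We show that passing to the metric closure of $G$ preserves $\varphi$. Every tree of $G$ remains available at no higher cost. Conversely, given a tree of the closure, replace its edges by shortest paths of $G$ and take a shortest path tree of their union. Neither objective increases.
\end{proof}

\subsection{Planar Graphs}

In Theorem~\ref{thm:sim}, the root is joined to every hub, which may destroy planarity. We now route the cables through the clients instead. The first two steps of the proof follow the reduction of \citet{Lichtenstein} to planar vertex cover.

\begin{theorem}\label{thm:planar}
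For every $\nu\ge1$ there is a nearly uniform planar CTP instance with $O(\nu^2)$ vertices and $|\YE|\ge2^\nu$.
\end{theorem}

\begin{proof}
\emph{Step 1: A planar formula.}
The school method multiplies $\nu$-bit integers in a planar array of $O(\nu^2)$ cells of constant size, with wires only between neighboring cells. Feed the same number $X$ to both operands, and describe each gate by clauses with at most three literals. The variable-clause graph of this formula has size $O(\nu^2)$ and can be drawn with $O(\nu^2)$ crossings.

The crossover gadget of \citet{Lichtenstein} replaces each crossing by $O(1)$ variables and clauses with at most three literals. It preserves the set of satisfying assignments, restricted to the old variables. We obtain a planar formula of size $O(\nu^2)$ whose satisfying assignments give exactly the pairs $(X,X^2)$, $0\le X<2^\nu$, on the input and output bits.

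\emph{Step 2: A vertex cover problem.}
Replace a variable with $j$ occurrences by a cycle of length $2j+2$ whose vertices are alternately labeled true and false. Replace each clause by a clique with one vertex per literal. Join each literal to its own cycle vertex, carrying the label that satisfies the literal, in the cyclic order of the drawing. The result is a plane graph $H$ with $O(\nu^2)$ vertices and maximum degree three.

A vertex cover contains at least half of every cycle and omits at most one vertex of every clique. If it attains all these bounds, it picks one label on each cycle. These labels satisfy the formula, because the neighbors of an omitted vertex belong to the cover. Conversely, every satisfying assignment gives such a cover. These covers are therefore the ones of minimum cardinality.

The function $X^2-2^{\nu+1}\theta X$ is linear in the input and output bits. Assign the coefficient of each bit to one true vertex of its cycle, and zero to all other vertices. This defines weights $\alpha_u+\beta_u\theta$. The least weight of a minimum cardinality cover has $2^\nu$ pieces on $[0,1]$, since $X$ is the only optimal input at $\theta=2^{-\nu}X$.

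\emph{Step 3: The network.}
For a face $F$ of $H$, let $\delta(F)$ be its distance from the outer face in the dual graph. For a vertex $u$ or an edge $e$, let $\delta(u)$ or $\delta(e)$ be the smallest value of an incident face. Any two distinct faces at a vertex of degree at most three are adjacent. Hence $\delta(u)\le\delta(e)\le\delta(u)+1$ whenever $u\in e$.

The nodes of $D$ are the faces, vertices and edges of $H$, with levels
\[
h(F)=3\delta(F),\qquad h(u)=3\delta(u)+1,\qquad h(e)=3\delta(e)+2 .
\]
The root is the outer face. The arcs are as follows, with numbers $S_u$ and $W_u$ chosen below.
\begin{itemize}
\item Each vertex $u$ receives two arcs from one incident face $F$ with $\delta(F)=\delta(u)$: a \emph{closed} arc with $(s_a,t_a)=(0,0)$ and an \emph{open} arc with $(s_a,t_a)=(-S_u,W_u)$.
\item Each edge $e$ receives an arc with $(s_a,t_a)=(S_u,0)$ from each of its ends $u$.
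\item Each inner face $F$ receives an arc with $(s_a,t_a)=(0,0)$ from one edge $e$ on its boundary with $\delta(e)=\delta(F)-1$.
\end{itemize}
Along every arc, the level increases by at least one and at most four. Placing each face node inside its face and each edge node on its edge shows that $G(D)$ is planar. It has $O(\nu^2)$ vertices.

Let $\mu_u$ be one plus the number of inner vertices on the paths of the arcs leaving $u$. Then $\mu_u\le1+3\cdot7=22$. For $R\in[1.01,\,1.02]$, put $\theta=100R-101\in[0,1]$. Define $S_u$ and $W_u$ by the identity of affine functions
\[
\omega_u(R):=M(R-1)+\alpha_u+\beta_u\theta=W_uR-\mu_uS_u .
\]
Up to terms bounded independently of $M$, the weight $\omega_u$ lies between $M/100$ and $M/50$, while $S_u\ge M/22$. For a sufficiently large integer $M$, we thus have $0<\omega_u<S_u$, and every cover of minimum $\omega$-weight has minimum cardinality.

Consider a selection. Let $k_u$ be the total size of the subtrees of the edge nodes attached to $u$, so that the subtree of $u$ has $\mu_u+k_u$ vertices. The selected arcs entering and leaving $u$ cost $S_uk_u$ if $u$ is closed. If $u$ is open, they cost
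\[
-S_u(\mu_u+k_u)+W_uR+S_uk_u=\omega_u(R).
\]
Opening a closed vertex with $k_u\ge1$ lowers its cost and leaves all other costs unchanged. So the open vertices of an optimal selection form a vertex cover, and the cost of the selection is the $\omega$-weight of this cover. Conversely, every cover gives a selection whose cost is its $\omega$-weight.

Hence $\varphi_D$ differs by an affine function from the minimum in Step~2 and has $2^\nu$ pieces on $[1.01,\,1.02]$. Multiply all arc coefficients by $22!$ to make them integral, and apply Lemma~\ref{lem:layer}.
\end{proof}

Theorems~\ref{thm:uppertw} and~\ref{thm:planar} give Theorem~\ref{thm:main}(b), which completes the proof of the main result.

\section{Concluding Remarks}

The intractability found by \citet{LS} is already present in the original weighted formulation, once it is to be solved for all ratios. It requires neither independent cable and trench costs nor costs of different magnitudes. The reason is that the number of cables in a single trench can carry $\Theta(\log n)$ bits across a small separator. For $2\le w\le n^{1-\epsilon}$, this determines the worst case on graphs of treewidth $w$ up to a constant factor in the exponent.

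For planar and for arbitrary graphs, a factor of $\log n$ remains between the exponents of our bounds. By Theorem~\ref{thm:general}, an upper bound $N(n)=2^{o(n)}$ would imply that integer multiplication has no Boolean circuits of linear size, which to our knowledge is open. Smaller circuits, in turn, improve the lower bound directly. Recent preprints report circuits of size $O(\nu(\log\nu)^{1/2+\eta})$ for every $\eta>0$; see \citet{Tomar} and the work credited there. They would give $N(n)\ge2^{\Omega(n/(\log n)^{1/2+\eta})}$, but none of our theorems depends on them. Whether $N(n)=2^{\Theta(n)}$ remains open, as does the growth of $|\YE|$ for complete Euclidean instances in the plane.

\end{document}
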